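\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\net}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\pot}{\mathsf{pot}}
\newcommand{\POT}{\mathsf{POT}}
\newcommand{\cin}{\mathsf{cin}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Live}{\mathsf{Live}}
\newcommand{\pext}{p_{\mathsf{ext}}}
\newcommand{\pitrois}{$\mathsf{\Pi}^3$}

\title{The normalising constant of live ergodic \pitrois-nets,\\
by one matrix inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

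\begin{document}
\maketitle

\begin{abstract}
A product-form steady-state distribution is known only up to a
normalising constant, which is a sum over all reachable states. Bouyer,
Haddad and Jug\'e proved that, for live ergodic \pitrois-nets, this
possibly infinite sum can be computed from the parameters of the product
form in pseudo-polynomial time. We give a short, self-contained proof of
their theorem, for open and closed nets with any number of layers. By
listing the tokens of a marking in a suitable order, we put the reachable
markings in bijection with the runs of a finite automaton of
pseudo-polynomial size. The normalising constant is then one entry of
$(I-M)^{-1}$, where $M$ is the weighted adjacency matrix of the automaton.

\medskip\noindent
\textbf{Keywords:} stochastic Petri nets, product form, normalising
constant, finite automata.
\end{abstract}

\section{Introduction}

\subparagraph*{Steady-state analysis of infinite-state systems.}
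The long-run behaviour of an infinite Markov chain can seldom be described
exactly. Jackson networks~\cite{Jackson} are the classical exception: the
probability of a state is proportional to a product with one factor per
queue. To obtain actual probabilities, one must add up these products over
the reachable states. With constant service rates, this \emph{normalising
constant} is a product of geometric series for an open network, and is
given by Buzen's convolution algorithm~\cite{Buzen} for a closed one.

\subparagraph*{Product-form Petri nets.}
Petri nets can also express synchronisation, and a structural condition
ensuring a product form is given in~\cite{HMSS}. Their reachability sets
are intricate, however, which makes the summation difficult. Haddad,
Mairesse and Nguyen~\cite{HMN} therefore introduced closed \pitrois-nets,
which are bounded nets organised in layers. They computed the normalising
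constant in pseudo-polynomial time for live nets with a fixed number of
layers.

Bouyer, Haddad and Jug\'e~\cite{BHJ} defined open \pitrois-nets, which may
be unbounded. Their main theorem gives a pseudo-polynomial algorithm for
all live ergodic \pitrois-nets, open or closed. Their proof, the only one
we know of, first characterises liveness, reachability and ergodicity. It
then splits the sum into a bounded and an unbounded part. The former is
evaluated by a dynamic program with five parameters. The latter requires a
recursion with six parameters and seven cases, over infinite subsets of
lattice cosets. A separate analysis bounds the size of the intermediate
numbers.

\subparagraph*{Our contributions.}
We give a simpler proof of that theorem (Theorem~\ref{thm:main} below).
The new point is that the reachable markings of a live \pitrois-net are in
bijection with the runs of a small finite automaton. The proof has three
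steps.
\begin{itemize}
\item We reprove briefly the description of the reachable markings given
  in~\cite{BHJ}. An automaton that reads the tokens layer by layer can
  check all of it, except for one linear equation whose coefficients may
  have both signs.
\item We interleave the tokens of negative coefficient with the others,
  letting the sign of a counter decide which kind comes next. The counter
  stays bounded, so the automaton can check the remaining equation too.
\item We sum over all runs by inverting one matrix.
\end{itemize}
Neither recursion is needed, nor is any criterion for ergodicity. The only
computation involving the parameters of the product form is one Gaussian
elimination, whose bit complexity is classical. The size of these
parameters counts as part of the input; Appendix~\ref{app:bits} shows that
this is unavoidable.

The tools are not new. The description of the reachable markings, and the
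plan of its proof (a canonical marking, then a reduction from open to
closed nets), come from~\cite{HMN,BHJ}. Scanning the places in turn while
recording partial sums is the idea behind~\cite{Buzen} and the dynamic
programs of~\cite{HMN,BHJ}. The sign rule is standard for linear
Diophantine equations: see Lambert~\cite{Lambert}, and especially Clausen
and Fortenbacher~\cite{CF}, who represent solutions as walks in a finite
graph. It is the one-dimensional case of the Steinitz rearrangement used
in integer programming~\cite{EW}. The last step is the transfer-matrix
method~\cite[Section~4.7]{Stanley}. Sums over the solutions of linear
equations can also be evaluated by partial fractions~\cite{Xin}, which we
do not use.

Section~\ref{sec:nets} presents the model, Section~\ref{sec:qual} describes
the reachable markings, and Section~\ref{sec:quant} proves the theorem.
The known facts stated in Sections~\ref{sec:nets} and~\ref{sec:qual} are
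proved in full in the appendix, so no result of~\cite{HMN,BHJ} is assumed.

\section{Product-form Petri nets}
\label{sec:nets}

\subparagraph*{Notations.}
Let $P$ be a finite set. We identify $p\in P$ with the corresponding unit
vector of $\bbN^P$. For $Z\subseteq P$, we write $\bbN^Z$ for the set of
vectors of $\bbN^P$ that vanish outside $Z$. We put $\|m\|=\sum_p m(p)$
and $\mu^m=\prod_p\mu_p^{m(p)}$. Vectors are compared componentwise.

A \emph{Petri net} $\net$ has finite sets $P$ of places and $T$ of
transitions, each transition $t$ carrying two vectors
$W^-(t),W^+(t)\in\bbN^P$. We denote by $\bfW$ the largest entry of these
vectors. A \emph{marking} $m\in\bbN^P$ puts $m(p)$ tokens in each place
$p$. It \emph{enables} $t$ if $m\ge W^-(t)$, and firing $t$ then yields
$m-W^-(t)+W^+(t)$. We write $m\to^*m'$ if some firing sequence leads from
$m$ to $m'$, and $\calR(m)=\{m'\mid m\to^*m'\}$. The marked net
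$(\net,m_0)$ is \emph{live} if, for each $m\in\calR(m_0)$, every transition
is enabled by some marking of $\calR(m)$.

\begin{definition}[\pitrois-net~\cite{HMN,BHJ}]
In a \emph{closed \pitrois-net}, $P$ is partitioned into \emph{layers}
$P_1,\dots,P_N$, and $T$ into non-empty sets $T_1,\dots,T_N$. Each place
$p$ has a vector of \emph{resources} $r_p\in\bbN^P$, a \emph{bag}
$b_p=p+r_p$ and a \emph{potential} $\pot(p)=\|r_p\|$. Let $P_i^{\max}$ be
the set of places of largest potential in $P_i$, with
$P_0^{\max}=\emptyset$. The following must hold for all $i$.
\begin{itemize}
\item If $p\in P_i$, then $r_p$ vanishes outside $P_{i-1}^{\max}$.
\item Each $t\in T_i$ has $W^-(t)=b_p$ and $W^+(t)=b_q$ for some distinct
  $p,q\in P_i$; we write $t\colon p\to q$. These arcs make $P_i$ a
  strongly connected graph.
\end{itemize}
An \emph{open \pitrois-net} $\net$ results from a closed one
$\overline{\net}$ by erasing one place $\pext$ of the last layer.
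\end{definition}

In an open net, $P$ and $P_N$ exclude $\pext$. We still speak of its
potential, and of its bag, which is now $b_{\pext}=r_{\pext}$. For both
kinds of nets, $P_i^\star$ denotes the $i$th layer of the underlying closed
net. Following a path from $p$ to $q$ shows that
\begin{equation}\label{eq:move}
m+b_p\to^* m+b_q \quad\text{by transitions of $T_i$, for all $m\in\bbN^P$
and $p,q\in P_i^\star$.}
\end{equation}
In particular every firing can be undone, so $\to^*$ is an equivalence
relation.

\begin{example}\label{ex:net}
Take $P_1=\{q_0,q_1\}$ and $P_2=\{p_0,p_1\}$, with five transitions between
the following bags:
\[
q_0\rightleftarrows q_1,\qquad\quad
2q_0\;\to\;p_0\;\to\;p_1+5q_1\;\to\;2q_0 .
\]
This net is open, with $b_{\pext}=2q_0$. The potentials of $p_0$, $\pext$
and $p_1$ are $0$, $2$ and $5$. From $m_0=2p_0+p_1$ every transition can
eventually fire. As firings can be undone, $(\net,m_0)$ is live.
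\end{example}

A \emph{stochastic} net $(\net,\lambda,m_0)$ gives each transition a rate
$\lambda(t)>0$. It defines a continuous-time Markov chain on $\calR(m_0)$,
in which each enabled transition $t$ fires at rate $\lambda(t)$. The net is
\emph{ergodic} if this chain is positive recurrent.

\begin{proposition}[\cite{HMSS,BHJ}]\label{prop:product}
For every stochastic \pitrois-net, there is a vector
$\mu\in\mathbb{R}_{>0}^P$ such that $\bfv(m)=\mu^m$ is an invariant measure
on $\calR(m_0)$. One such vector can be computed with a number of
arithmetic operations polynomial in $|P|$, $|T|$ and $\bfW$.
\end{proposition}

Fix any such $\mu$. The \emph{normalising constant} is
\[
\|\bfv\|=\sum_{m\in\calR(m_0)}\mu^m .
\]
The chain is irreducible and has bounded rates. Hence it is ergodic if and
only if $\|\bfv\|<\infty$, and its steady-state distribution is then
$\bfv/\|\bfv\|$ \cite[Section~3.5]{Norris}.

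\section{Qualitative analysis}
\label{sec:qual}

Let $\net$ be a \pitrois-net. Let $\POT_i$ be the largest potential in
$P_i$, except that $\POT_N=\pot(\pext)$ if $\net$ is open. For
$p\in P_i^\star$, put $\cin(p)=\POT_i-\pot(p)$. We summarise layer $i$ of a
marking $m$ by three integers:
\begin{gather*}
n_i(m)=\sum_{p\in P_i}m(p),\qquad e_i(m)=\sum_{p\in P_i}\cin(p)\,m(p),\\
\ell_i(m)=\min\bigl(\{\POT_i\}\cup\{\pot(p)\mid p\in P_i,\ m(p)>0\}\bigr).
\end{gather*}
We also set $n_0(m)=0$ and $C_i=n_{i-1}(m_0)+e_i(m_0)$. For $1\le i\le N$,
consider the following conditions, which are those of~\cite{BHJ} up to a
shift of indices:
\[
(\Inv_i)\quad n_{i-1}(m)+e_i(m)=C_i,
\qquad\qquad
(\Live_i)\quad n_{i-1}(m)\ge\ell_i(m).
\]

\subsection{Invariants}

A transition of $T_i$ changes $n_{i-1}$ and $e_i$ by opposite amounts, and
it can fire only if layer $i-1$ holds enough resources. This gives the
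first lemma.

\begin{lemma}\label{lem:inv}
A firing changes neither $n_{i-1}+e_i$ nor the truth value of $(\Live_i)$,
for any $i$. If $\net$ is closed, it does not change $n_N$ either. If
$(\net,m_0)$ is live, then $m_0$ satisfies every $(\Live_i)$.
\end{lemma}

\subsection{Reachable markings}

Conversely, the inequalities $(\Live_i)$ provide enough resources to
rearrange each layer.

\begin{lemma}\label{lem:gather}
Let $\net$ be closed and let $m$ satisfy $(\Live_1),\dots,(\Live_N)$. For
each $i$, starting from $m$, transitions of $T_1\cup\dots\cup T_i$ can
bring the $n_i(m)$ tokens of layer $i$ into any prescribed distribution
over $P_i^{\max}$.
\end{lemma}

Gathering each layer in a single place leads to the following description.

\begin{theorem}[{\cite[Theorem~20]{BHJ}}]\label{thm:reach}
Let $(\net,m_0)$ be a live \pitrois-net. A marking $m$ is reachable if and
only if it satisfies $(\Inv_i)$ and $(\Live_i)$ for $1\le i\le N$ and, when
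$\net$ is closed, $n_N(m)=n_N(m_0)$.
\end{theorem}

\begin{example}
In Example~\ref{ex:net}, condition $(\Inv_2)$ reads
\[
m(q_0)+m(q_1)+2m(p_0)-3m(p_1)=1 .
\]
Its infinitely many solutions are all reachable, except for the markings
$q_0$ and $q_1$, which violate $(\Live_2)$.
\end{example}

\section{Quantitative analysis}
\label{sec:quant}

We now prove the main theorem.

\begin{theorem}[{\cite[Theorem~27]{BHJ}}]\label{thm:main}
Let $(\net,\lambda,m_0)$ be a live ergodic stochastic \pitrois-net, open or
closed, with any number of layers. Given $\mu$, one can compute $\|\bfv\|$
with a number of arithmetic operations polynomial in $|P|$, $|T|$, $\bfW$
and $\|m_0\|$. If $\mu$ is rational, the exact value is obtained in time
polynomial in these quantities and the bit size of $\mu$.
\end{theorem}

Section~4 of~\cite{BHJ} assumes throughout that $\mu$ has been precomputed
in polynomial time. Under that assumption its size is polynomial, and it
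disappears from the bound.

\subsection{An automaton for the reachable markings}

\begin{definition}[Automaton]
An \emph{automaton} $\calA$ is a finite directed graph whose edges are
labelled by places or by the zero vector, with an initial state $s$ and a
final state $f$ that has no outgoing edge. Its number of states is
$|\calA|$. A \emph{run} is a walk from $s$ to $f$, and its \emph{value} is
the sum of its labels. We say that $\calA$ \emph{enumerates}
$A\subseteq\bbN^P$ if taking values is a bijection from the runs onto $A$.
\end{definition}

Put $K=|P|\,\bfW\,(\|m_0\|+1)$. All potentials lie in $[0,|P|\bfW]$.
Therefore $\pot(p)$ and $|\cin(p)|$ are at most $K$, while $|C_i|$ and
$n_N(m_0)$ are less than $K$.

Let $P^-=\{p\in P\mid\cin(p)<0\}$ and $P^+=P\setminus P^-$. The set $P^-$
is contained in $P_N$, and is empty if $\net$ is closed. Write $(\Inv_N)$
as $u\cdot m=C_N$. The entries of $u$ lie in $[0,K]$ on $P^+$ and in
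$[-K,0]$ on $P^-$.

The places of $P^-$ have potential greater than $\POT_N$, so they do not
affect $\ell_N$. Thus $(\Inv_N)$ is the only condition of
Theorem~\ref{thm:reach} that involves them. Let $A^+$ be the set of
$x\in\bbN^{P^+}$ satisfying all the other conditions, and let
$A^-=\bbN^{P^-}$. Then
\begin{equation}\label{eq:split}
\calR(m_0)=\{x+y\mid x\in A^+,\ y\in A^-,\ u\cdot(x+y)=C_N\}.
\end{equation}
We first enumerate $A^+$ and $A^-$ separately.

\begin{lemma}\label{lem:scan}
In time polynomial in $|P|$, $|T|$ and $K$, one can build automata
$\calA^+$ and $\calA^-$ that enumerate $A^+$ and $A^-$, with $O(|P|K^4)$
and $O(|P|)$ states respectively.
\end{lemma}

\begin{proof}
For $\calA^-$, take a path of zero-labelled edges with one state for each
$p\in P^-$, followed by the final state. Add a loop labelled $p$ at the
state of $p$.

For $\calA^+$, consider the following nondeterministic program.
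\begin{tabbing}
\qquad\=\quad\ \=\quad\ \=\quad\ \=\kill
\>$n:=0$\\
\>\textbf{for} $i=1,\dots,N$:\\
\>\>$(n',n,e,\ell):=(n,0,0,\POT_i)$\\
\>\>\textbf{for} each $p\in P_i\cap P^+$, in a fixed order:\\
\>\>\>\textbf{repeat} zero or more times:\\
\>\>\>\>\textbf{output} $p$\\
\>\>\>\>$(n,e,\ell):=\bigl(\min(n+1,K),\ \min(e+\cin(p),K),\
          \min(\ell,\pot(p))\bigr)$\\
\>\>\textbf{require} $n'\ge\ell$\\
\>\>\textbf{if} $i<N$: \textbf{require} $n'+e=C_i$\\
\>\textbf{if} $\net$ is closed: \textbf{require} $n=n_N(m_0)$
\end{tabbing}
Its only choices are the numbers of repetitions, which form a vector
$x\in\bbN^{P^+}$. All increments are nonnegative. So, at the end of round
$i$, the registers $n',n,e$ hold $n_{i-1}(x),n_i(x),e_i(x)$ truncated at
$K$, and $\ell=\ell_i(x)$. Truncation alters no test, because $\ell\le K$,
$C_i<K$ and $n_N(m_0)<K$. The execution therefore succeeds exactly when
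$x\in A^+$.

Let $\calA^+$ be the graph of configurations of the program. Each step is
labelled by its output, or by zero if it has none, and successful
termination leads to the final state. A configuration consists of one of
$O(|P|)$ control points (which record $i$ and $p$) and four registers in
$\{0,\dots,K\}$.
\end{proof}

It remains to impose the equation in~\eqref{eq:split}. Running $\calA^+$
and then $\calA^-$ would require an unbounded counter, so we let them take
turns.

\begin{lemma}\label{lem:merge}
In time polynomial in $|P|$, $|T|$ and $K$, one can build an automaton with
$(2K+1)\,|\calA^+|\,|\calA^-|$ states that enumerates $\calR(m_0)$.
\end{lemma}

\begin{proof}
The states are the triples $(\alpha,\beta,k)$, where $\alpha$ is a state of
$\calA^+$, $\beta$ is a state of $\calA^-$, and $k$ is an integer in
$[-K,K]$. The initial state is $(s^+,s^-,C_N)$ and the final state is
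$(f^+,f^-,0)$. In the state $(\alpha,\beta,k)$,
\begin{center}
it is the turn of $\calA^+$ if $k\ge0$ and $\alpha\ne f^+$, and the turn of
$\calA^-$ otherwise.
\end{center}
The automaton whose turn it is follows one of its edges, say with label
$z$, and $k$ becomes $k-u\cdot z$. This defines an edge labelled $z$,
provided that the new counter lies in $[-K,K]$. No edge leaves the final
state.

A run projects onto a pair of runs of $\calA^+$ and $\calA^-$. Their values
$x$ and $y$ satisfy $u\cdot(x+y)=C_N$, and the run has value $x+y$.

Conversely, fix a pair of runs with $u\cdot(x+y)=C_N$. The rule on turns
leaves no choice in how to merge them, so at most one run projects onto
this pair. We check that the merging never gets stuck. At each moment, $k$
is the sum of $u\cdot z$ over the labels $z$ of the steps not yet taken.
Suppose that some step remains.
\begin{itemize}
\item If it is the turn of $\calA^+$, then its run is unfinished, since
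  $\alpha\ne f^+$. Its next step subtracts a number in $[0,K]$ from
  $k\in[0,K]$.
\item Otherwise $k<0$ or $\alpha=f^+$. If $k<0$, some remaining step
  belongs to $\calA^-$. If $\alpha=f^+$, all remaining steps do, and so
  $k\le0$. In both cases the run of $\calA^-$ has a next step, which adds
  a number in $[0,K]$ to $k\in[-K,0]$.
\end{itemize}
Thus the required step always exists and keeps the counter in $[-K,K]$.
When no step remains, the state is $(f^+,f^-,0)$.

The runs are therefore in bijection with the pairs $(x,y)$
in~\eqref{eq:split}. Since $P^+$ and $P^-$ are disjoint, $x+y$ determines
$(x,y)$.
\end{proof}

\begin{example}
For the net of Example~\ref{ex:net}, we have $P^-=\{p_1\}$. Along the run
of value $q_0+q_1+4p_0+3p_1$, omitting zero-labelled edges, the counter
evolves as follows:
\[
1\xrightarrow{q_0}0\xrightarrow{q_1}-1\xrightarrow{p_1}2
\xrightarrow{p_0}0\xrightarrow{p_0}-2\xrightarrow{p_1}1
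\xrightarrow{p_0}-1\xrightarrow{p_1}2\xrightarrow{p_0}0 .
\]
\end{example}

\subsection{Computing the normalising constant}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Build the automaton of Lemma~\ref{lem:merge}, and delete by graph search
the states that lie on no run. The states $s$ and $f$ survive, since
$\calR(m_0)\neq\emptyset$. Let $M(\sigma,\tau)$ be the sum of $\mu^z$ over
the edges from $\sigma$ to $\tau$, where $z$ is the label of the edge.
Along a run of value $m$, these weights multiply to $\mu^m$. Hence
\[
\sum_{j\ge0}M^j(s,f)=\sum_{m\in\calR(m_0)}\mu^m=\|\bfv\|,
\]
which is finite by ergodicity. For any states $\sigma$ and $\tau$, there
are integers $a,b\ge0$ with $M^a(s,\sigma)>0$ and $M^b(\tau,f)>0$, and
\[
M^a(s,\sigma)\,\Bigl(\sum_{j\ge0}M^j(\sigma,\tau)\Bigr)\,M^b(\tau,f)
\;\le\;\sum_{j\ge0}M^{a+j+b}(s,f)\;<\;\infty .
\]
So $\sum_j M^j$ converges in every entry, and its sum is the inverse of
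$I-M$. We obtain
\[
\|\bfv\|=(I-M)^{-1}(s,f).
\]
The matrix $M$ has dimension $d=O(|P|^2K^5)$. Gaussian elimination inverts
a nonsingular $d\times d$ matrix with $O(d^3)$ arithmetic operations, and
for a rational matrix it runs in time polynomial in the bit size of the
matrix~\cite{Edmonds}. Both claims follow.
\end{proof}

\section{Conclusion}

The reachable markings of a live \pitrois-net are enumerated by an
automaton of pseudo-polynomial size that does not depend on the rates. When
the net is ergodic, the cycles of this automaton account for all the
infinite sums in the normalising constant, and one matrix inversion
evaluates them together. We have not tried to minimise the automaton, and
we claim no improvement in running time over~\cite{BHJ}.

The construction uses the fact that only one invariant has coefficients of
both signs. Nets with an external place in every layer, proposed at the end
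of~\cite{BHJ}, lie outside its scope.

\appendix

\section{Proofs of Section~\ref{sec:nets}}
\label{app:product}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
The rates define a finite irreducible Markov chain on each $P_i^\star$.
Solving its balance equations gives positive numbers $\theta_p$ such that,
for every $p$,
\[
\sum_{q}\ \sum_{t\colon q\to p}\theta_q\,\lambda(t)
=\theta_p\sum_{q}\ \sum_{t\colon p\to q}\lambda(t).
\]
Define $\mu_p=\theta_p/\mu^{r_p}$ on layers $1,\dots,N$ in turn. If $\net$
is open, rescale $\theta$ on $P_N^\star$ before the last round, so that
$\theta_{\pext}=\mu^{r_{\pext}}$. Then $\mu^{b_p}=\theta_p$ for all $p$,
including $\pext$.

Let $m\in\calR(m_0)$. Multiply the equation of $p$ by $\mu^{m-b_p}$, and
sum over all $p$ with $b_p\le m$. On the left we get the terms
$\mu^{m-b_p+b_q}\lambda(t)$, where $m-b_p+b_q\in\calR(m_0)$
by~\eqref{eq:move}; their sum is the flow into $m$. On the right we get the
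flow out of $m$. So $\bfv$ is invariant.
\end{proof}

\section{Proofs of Section~\ref{sec:qual}}

\subsection{Invariants}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
A transition of $T_j$ acts only on $P_j$ and $P_{j-1}^{\max}$. It preserves
$n_j$, unless $j=N$ and $\net$ is open. The places of $P_{j-1}^{\max}$ have
potential $\POT_{j-1}$, so they have no influence on $e_{j-1}$ or
$\ell_{j-1}$. Hence only transitions of $T_i$ can change $n_{i-1}$, $e_i$
or $\ell_i$.

Such a transition $t\colon p\to q$ adds $\pot(q)-\pot(p)$ to $n_{i-1}$. It
adds the opposite amount, $\cin(q)-\cin(p)$, to $e_i$; this remains true if
$p$ or $q$ is $\pext$, since $\cin(\pext)=0$. Moreover, any marking
$m\ge b_p$ satisfies $n_{i-1}(m)\ge\pot(p)\ge\ell_i(m)$, and likewise for
$q$. So $(\Live_i)$ holds both before and after the firing.

Finally, if $(\net,m_0)$ is live, some reachable marking enables a
transition of $T_i$. That marking satisfies $(\Live_i)$, and therefore so
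does $m_0$.
\end{proof}

\subsection{Reachable markings}

\begin{proof}[Proof of Lemma~\ref{lem:gather}]
We use induction on $i$. By Lemma~\ref{lem:inv}, every marking we reach
satisfies all the conditions $(\Live_j)$.

At any stage, let $p$ have least potential among the marked places of
$P_i$. As $\net$ is closed, $\pot(p)\le\POT_i$, so
$\pot(p)=\ell_i\le n_{i-1}$. By induction, we can rearrange layer $i-1$ so
that it contains $r_p$, without touching layer $i$. (For $i=1$ we have
$r_p=0$, and there is nothing to do.) By~\eqref{eq:move}, we can then move
one token from $p$ to any place of $P_i$, leaving the other tokens of layer
$i$ where they are.

As long as some token of the layer lies outside $P_i^{\max}$, use this move
to bring one such token in. After that, all marked places of $P_i$ have the
same potential, so the move sends any token to any place of $P_i^{\max}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
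The conditions are necessary by Lemma~\ref{lem:inv}. For sufficiency, we
prove the following claim.

\emph{In a closed net, two markings that satisfy every $(\Live_i)$, and
agree on $n_N$ and on every $n_{i-1}+e_i$, are reachable from each other.}

Choose a place $p_i\in P_i^{\max}$ in each layer. Starting from either
marking, apply Lemma~\ref{lem:gather} for $i=N,N-1,\dots,1$ to gather layer
$i$ in $p_i$. No stage disturbs the higher layers. In the resulting marking
every $e_i$ is zero, so the preserved quantities determine
$n_1,\dots,n_N$, and hence the marking itself. Both markings thus reach the
same one. The claim follows because $\to^*$ is symmetric, and it settles
the closed case.

Now let $\net$ be open, and let $m$ satisfy the conditions. Choose an
integer $L$ greater than $n_N(m)$ and $n_N(m_0)$. Extend $m$ and $m_0$ to
markings of $\overline{\net}$ by adding tokens to $\pext$ until layer $N$
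holds $L$ tokens. Since $\pext$ is now marked, $\ell_N$ keeps its value. If
$h$ is the largest potential in $P_N^\star$, then passing to
$\overline{\net}$ adds $h-\pot(\pext)$ to $\cin(p)$ for every
$p\in P_N^\star$. So $e_N$ increases by $(h-\pot(\pext))L$ for both
markings. The lower layers are unchanged. By the claim, a firing sequence
of $\overline{\net}$ leads from the extension of $m_0$ to that of $m$. The
same sequence leads from $m_0$ to $m$ in $\net$.
\end{proof}

\section{Detailed complexity analysis}
\label{app:bits}

This appendix is not needed for the proof. It explains why the time bound
of Theorem~\ref{thm:main} refers to the size of $\mu$ rather than to the
size of the rates.

Suppose that the rates are rational. In Appendix~\ref{app:product}, the
balance equations have solutions of polynomial size, and each further layer
multiplies the bound on the size of $\mu_p$ by $O(|P|\bfW)$. For fixed $N$,
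the running time is therefore polynomial in $|P|$, $|T|$, $\bfW$, $\|m_0\|$
and the size of the rates. Appendix~C.3 of~\cite{BHJ} asserts that $\mu$
has polynomial size for unbounded $N$ as well. The following example shows
that this can fail.

\begin{example}
Consider the closed net with layers $P_i=\{p_i,q_i\}$, where
$r_{p_i}=2p_{i-1}$ and $r_{q_i}=2q_{i-1}$ for $i\ge2$. Each layer has two
transitions, $p_i\to q_i$ and $q_i\to p_i$. All rates are $1$, except that
$p_1\to q_1$ has rate $2$. Let $m_0=2\sum_ip_i$, and let $N\ge3$ be odd.
Then $|P|=|T|=\|m_0\|=2N$ and $\bfW=2$.

Firings keep two tokens in each layer, and by Lemma~\ref{lem:gather} all
such markings are reachable from one another. So the net is live and
ergodic. Appendix~\ref{app:product} gives $\mu_{p_i}=1$ and
$\mu_{q_i}=2^{(-2)^{i-1}}$, whence
\[
\|\bfv\|=\prod_{i=1}^N\bigl(1+\mu_{q_i}+\mu_{q_i}^2\bigr)>2^{2^N}.
\]
The answer itself thus has exponentially many bits. Moreover,
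$\mu_{q_N}/\mu_{p_N}=2^{2^{N-1}}$ is the ratio of the steady-state
probabilities of $m_0-p_N+q_N$ and $m_0$. Every rational choice of $\mu$
therefore has exponential size.
\end{example}

\end{document}
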